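# The Rational Rank of an Encoding Determines the Input Redundancy of Parameterized Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Parameterized Quantum Circuit (PQC) receives its input through encoding gates, and the number of these gates is its *input redundancy*. Gil Vidal and Theis bounded the redundancy needed to represent a function exactly, for two activation functions. They asked for bounds that hold for approximation, and for other activation functions.

We answer both questions. To an encoding we attach an integer $r$, the rank of its matrix entries over the field of rational functions. For every encoding given by a Liouvillian formula on a compact interval, we determine the redundancy needed to approximate Hölder functions. It is a power of $1/\varepsilon$ if $r=1$. Otherwise it is a logarithm to base $r$, which we find up to an additive constant. Activation functions for Pauli rotations thus fall into exactly three classes.

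For the arcsine encoding, exact representation of a polynomial of degree $D$ takes $D$ gates, but we show that $\log_2D+O(1)$ gates give arbitrary accuracy. Analytic targets need at most $\log_2\log(1/\varepsilon)+O(1)$ gates, with observables of polynomially bounded norm.

**Keywords:** Parameterized Quantum Circuits, input redundancy, activation functions, approximation; lower bounds.

## 1. Introduction

A quantum circuit becomes a machine learning model when some of its gates depend on a classical input and an expectation value is read as the output. In a classical network, an input that has been loaded once can be passed to any number of neurons. An input stored in quantum amplitudes cannot be copied, so the circuit has to load it repeatedly. The designer must decide how to load it, and how often.

Mitarai et al. [15] rotate each of $n$ qubits by the angle $\arcsin x$ and obtain the polynomials of degree $n$. Gil Vidal and Theis [8] asked whether so many copies are necessary. In their model, the $j$-th encoding gate has the angle $\varphi(a_jx+b_j)$, where $\varphi$ is a fixed *activation function*. The weights $a_j,b_j$, the rest of the circuit and the observable may all depend on the target. For $\varphi=\mathrm{id}$ and $\varphi=\arcsin$ they proved lower bounds for exact representation. In particular, the arcsine encoding needs $D$ gates for a polynomial of degree $D$, and cannot represent $e^x$ at all.

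The linear encoding has since been studied through its Fourier spectrum [19]. The weights $3^j$ give the largest possible spectrum, with $3^n$ frequencies [11, 20]. Shin et al. [20] also note that the angles $3^j\arccos x$ produce exponentially many Chebyshev polynomials. That multiplier lies outside the activation function, so in the model of [8] such a gate costs $3^j$ encodings. Constructions based on quantum signal processing give approximation rates for smooth targets [22], and spend at least one encoding per polynomial degree. Liu and Pira [12] prove $\Omega(\log(1/\varepsilon))$ lower bounds for circuits with one fixed encoding frequency. We know of no earlier result that determines how the redundancy needed for approximation depends on the activation function.

### 1.1. The question studied in this paper

The first two open problems of [8] ask for lower bounds when an error $\varepsilon$ is allowed, and for lower bounds with further activation functions. We treat them together, allowing several input variables and general quantum channels as encoding gates.

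Counting basis functions does not settle the matter. The weights are trainable, so the model is a union of a continuum of vector spaces. The observable is unrestricted, so cancellations can be magnified at will, and the closure of this union is much larger than the union itself.

### 1.2. Example

Encode with Pauli rotations by the angle $\lambda\arctan(a_jx+b_j)$, keeping the argument in a fixed compact interval. The redundancy needed to approximate every $1$-Lipschitz function on $[-1,1]$ within $\varepsilon$ turns out to be as follows.

| $\lambda$ | redundancy |
|---|---|
| $2$ | $\Theta(1/\varepsilon)$ |
| $1$ | $\log_2\frac1\varepsilon-\log_2\log\frac1\varepsilon+O(1)$ |
| $1/2$ | $\log_3\frac1\varepsilon+O(1)$ |

The three activation functions have the same shape. What separates them is that $e^{i\lambda\arctan t}$ is rational in the first case, quadratic over the rational functions in the second, and of higher degree in the third.

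### 1.3. Our results

Our main result, Theorem 4, explains the example in general. Let $r$ be the rank of the entries of the encoding channel over $\mathbb R(t)$. With $n$ encoding gates, the worst-case error on the Hölder ball of order $s$ in $d$ variables has the exact order
$$(n^{\kappa d}\,r^n)^{-s/d},$$
where $\kappa\in\{0,1\}$ is also read off from the encoding. The lower bound allows arbitrary operations between the encoding gates, and arbitrary observables. The upper bound applies all encoding gates in parallel, so re-using qubits does not improve the order.

For the arcsine encoding we go further.

* We bound the redundancy of each individual target, from both sides, in terms of its approximate polynomial degree (Theorem 13).
* The best error for $e^x$ is $\exp(-\Theta(n^22^n))$ (Theorem 14).
* Every analytic target can be approximated with $\log_2\log(1/\varepsilon)+O(1)$ gates and an observable of norm $\varepsilon^{-O(1)}$, hence with polynomially many measurements (Theorem 16).

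### 1.4. Paper organization

Section 2 describes the model and defines the rank. Section 3 proves the classification, and Section 4 treats the arcsine encoding. Section 5 discusses consequences and limitations. Two lemmas from complex analysis are proved in the appendix.

## 2. Background

### 2.1. PQCs with a general encoding

An *encoding* is a non-constant family $\mathcal E(t)$ of channels on a finite-dimensional system. The parameter $t$ ranges over an interval $J$, and $\mathcal E$ is continuous on $J$ and real analytic on its interior $J^\circ$. The main example is conjugation by $e^{-i\varphi(t)H}$; we absorb the factor $2\pi$ of [8] into $\varphi$.

Inputs lie in $Q=[-1,1]^d$. A circuit of *redundancy* $n$ starts in a fixed state on any finite number of qubits. It applies $\mathcal E(\ell_1(x)),\dots,\mathcal E(\ell_n(x))$ to subsystems of its choice, where
$$\ell_j(x)=a_j\cdot x+b_j,\qquad \ell_j(Q)\subseteq J .$$
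Arbitrary input-independent channels may be inserted anywhere. The output is the expectation value of an observable $M$. We denote the set of all output functions by $\mathcal F_n$.

We write $\|f\|_X$ for the supremum norm on $X$, and $\mathcal P_N$ for the real univariate polynomials of degree less than $N$. The product of two function spaces is the span of the products of their elements. For $s=k+\alpha$ with $0<\alpha\le1$, let $\mathcal H^s$ be the unit ball of $C^{k,\alpha}(Q)$, and put
$$e_n=\sup_{h\in\mathcal H^s}\ \inf_{f\in\mathcal F_n}\|h-f\|_Q .$$
The positive constants $c,C$ may change from line to line. Unless indicated otherwise, they depend only on the encoding, $d$ and $s$.

Let $V$ be the real span of the real and imaginary parts of the entries of the Choi state of $\mathcal E(t)$. It contains $1$. Fix a basis $(v_i)$ of $V$, and let
$$W(\ell)=(V\circ\ell_1)\cdots(V\circ\ell_n).$$

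**Lemma 1.** *We have $\mathcal F_n=\bigcup_\ell W(\ell)$. The output of a circuit with observable $M$ is a combination of the products $\prod_jv_{i_j}\circ\ell_j$ with coefficients of modulus at most $C^n\|M\|$.*

*Proof.* Write $\mathcal E(t)=\sum_iv_i(t)\mathcal E_i$ with Hermiticity-preserving maps $\mathcal E_i$, and expand the output multilinearly. Each coefficient is real and bounded by $\|M\|\prod_j\|\mathcal E_{i_j}\|_\diamond$.

Conversely, each $v_i(t)$ is the expectation of some observable in the Choi state. Prepare the $n$ Choi states side by side, and measure a linear combination of tensor products of these observables. ∎

### 2.2. The rational rank

**Definition 2.** The *rational rank* $r$ of an encoding is the largest number of functions in $V$ that are linearly independent over $\mathbb R(t)$. We put $\kappa=0$ if $r=\dim V$, and $\kappa=1$ otherwise. We abbreviate
$$\Delta_n=n^{\kappa d}r^n,\qquad \nu_n=r^n+\kappa\,n\,r^{n-1}.$$

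For a Pauli rotation, $H$ has the eigenvalues $\pm\frac12$, and $V=\operatorname{span}\{1,\cos\varphi,\sin\varphi\}$. Over $\mathbb C$ this is the span of $u^{-1},1,u$, where $u=e^{i\varphi}$. Hence
$$r=\min\bigl\{3,\ [\mathbb C(t,e^{i\varphi}):\mathbb C(t)]\bigr\},\qquad \kappa=1\iff r\le2. \tag{1}$$

**Examples.**

* The activation $2\arctan t$ prepares the normalized vector $(1,t)$. It has $r=1$.
* The *arcsine encoding* has $J=[-1,1]$ and $V=\operatorname{span}\{1,t,\sqrt{1-t^2}\}$, so $r=2$. The activation $\arctan t$ also has $r=2$.
* For the identity, $\tanh$, the logistic function and GELU, $e^{i\varphi}$ has an essential singularity, so $r=3$. The activations $\frac12\arctan t$ and $\frac12\arcsin t$ have degree $4$ in (1), so again $r=3$.

Lower bounds require some regularity. Following an idea of Maiorov and Pinkus [14], one can build an analytic $\varphi$ on $\mathbb R$ whose translates are dense in $C[-1,1]$. A single gate then approximates every continuous function of one variable.

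**Definition 3.** A function is *Liouvillian on a compact interval $J$* if it is obtained from $t$ and complex constants by finitely many sums, products, reciprocals, exponentials and antiderivatives, with all intermediate functions holomorphic near $J$. An encoding is *admissible* if $J$ is compact and $V$ is spanned by such functions, or if it is the arcsine encoding.

Logarithms and powers of non-vanishing functions can be formed in this way. All the examples above are therefore admissible on compact intervals on which they are analytic. We list the arcsine encoding separately in order to include its singular endpoints. Section 3.3 treats $J=\mathbb R$.

## 3. General input encoding

**Theorem 4.** *For every admissible encoding and all $n\ge1$,*
$$c\,\Delta_n^{-s/d}\le e_n\le C\,\Delta_n^{-s/d}.$$
*The upper bound holds for every encoding.*

Solving for $n$ gives the redundancy.

**Corollary 5.** *For an admissible encoding, the least $n$ with $e_n\le\varepsilon$ is, as $\varepsilon\to0$,*
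$$\Theta(\varepsilon^{-1/s})\quad\text{if } r=1,\qquad\qquad \frac ds\log_r\frac1\varepsilon-\kappa d\log_r\log\frac1\varepsilon+O(1)\quad\text{if } r\ge2 .$$

> With Pauli rotations, the redundancy needed for approximation is polynomial if $e^{i\varphi}$ is rational, a logarithm to base 2 if $e^{i\varphi}$ is quadratic, and a logarithm to base 3 in every other admissible case.

### 3.1. The upper bound

We first recall that a space of analytic functions turns into a space of polynomials under magnification. This is the univariate form of the limit studied by de Boor and Ron [2]; compare the flat limit of [5].

**Lemma 6.** *Let $Y$ be an $N$-dimensional space of real analytic functions on an open interval. For every $x_0$ outside a discrete set there are $y_0,\dots,y_{N-1}\in Y$ such that $\delta^{-k}y_k(x_0+\delta x)\to x^k$ as $\delta\to0$, uniformly for bounded $x$.*

*Proof.* The Wronskian of a basis is analytic and not identically zero. Where it does not vanish, we can solve for $y_k(x)=(x-x_0)^k+O((x-x_0)^N)$. ∎

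The task is thus to find the dimension of $W(\ell)$. Dimensions of products of function spaces are studied, with other aims, in [1].

**Proposition 7.**

1. *For all $\ell$, we have $\dim W(\ell)\le C\Delta_n$.*
2. *Let $d=1$. For almost all $(a,b)\in\mathbb R^n\times(J^\circ)^n$, the space $W(\ell)$, viewed as a space of germs at $0$, has dimension at least $\nu_n$.*

*Proof.* (1) The $\mathbb R[t]$-module generated by $V$ is finitely generated and torsion-free. It therefore has a basis $g_1,\dots,g_r$, and $V\subseteq\mathcal P_{e+1}\cdot\operatorname{span}\{g_i\}$ for some $e$. If $\kappa=0$, we take a basis of $V$ and $e=0$. Every $f\in W(\ell)$ has the form
$$f(x)=\sum_{\mathbf i\in\{1,\dots,r\}^n}P_{\mathbf i}(x)\prod_{j}g_{i_j}(\ell_j(x)),\qquad \deg P_{\mathbf i}\le en. \tag{2}$$
Hence $\dim W(\ell)\le r^n\binom{en+d}{d}\le C\Delta_n$.

(2) Choose $u_1,\dots,u_r\in V$ independent over $\mathbb R(t)$.

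*Step 1: ranks multiply.* Fix $m\ge1$. We claim that, for some $(a,b)$, the $mr^n$ germs
$$x^k\prod_{j=1}^nu_{i_j}(a_jx+b_j),\qquad 0\le k<m,\quad \mathbf i\in\{1,\dots,r\}^n, \tag{3}$$
are independent over $\mathbb R$. This is clear for $n=0$. Suppose that their span $Y$ has dimension $N=mr^n$, and choose $x_0$ near $0$ as in Lemma 6. The space $Y^\delta=\{y(x_0+\delta x):y\in Y\}$ is the span of (3) for the parameters $(\delta a_j,\ b_j+a_jx_0)$.

Fix $b'\in J^\circ$. The $rN$ functions $x^ku_i(x+b')$ with $k<N$ are independent, by the choice of the $u_i$. Near $0$ they are uniform limits, as $\delta\to0$, of elements of $Y^\delta\cdot\operatorname{span}\{u_i(x+b')\}$. For small $\delta$, this space therefore has dimension $rN$. The claim follows by induction.

Independence of (3) is witnessed by a nonzero minor of the matrix of Taylor coefficients, and this minor is analytic in $(a,b)$. Thus almost every $(a,b)$ works for all $m$ simultaneously. Fix such a point with all $a_j\ne0$. The $r^n$ products $\prod_ju_{i_j}\circ\ell_j$ are then independent over $\mathbb R(x)$. So are the $r^k$ products of the first $k$ factors, for each $k\le n$.

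*Step 2: the additional term.* Let $W_k=(V\circ\ell_1)\cdots(V\circ\ell_k)$, with $W_0=\mathbb R$. Put $u_i'=u_i\circ\ell_{k+1}$. Every element of $V\circ\ell_{k+1}$ is uniquely of the form $\sum_lq_lu'_l$ with $q_l\in\mathbb R(x)$. Let $R_i$ be the real space of the coefficients $q_i$ of those elements that have $q_l=0$ for all $l>i$. Then $1\in R_i$ and $\sum_i\dim R_i=\dim V$.

By Step 1, the sum $\sum_i\mathbb R(x)W_k\,u_i'$ is direct. Filtering $W_{k+1}$ by the last nonzero component gives
$$\dim W_{k+1}\ge\sum_{i=1}^r\dim(R_iW_k).$$
Each summand is at least $\dim W_k$.

If $\kappa=1$, some $R_i$ contains a non-constant function $q$. Put $Z_m=W_k+qW_k+\dots+q^mW_k$. Multiplication by $q$ maps $Z_m/Z_{m-1}$ onto $Z_{m+1}/Z_m$, so
$$\dim Z_m\le\dim W_k+m\dim(Z_1/Z_0).$$
On the other hand, $W_k$ contains $r^k$ functions independent over $\mathbb R(x)$, so $\dim Z_m\ge(m+1)r^k$. Letting $m\to\infty$ shows that $\dim Z_1\ge\dim W_k+r^k$. Since $Z_1\subseteq R_iW_k$, we have in both cases
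$$\dim W_{k+1}\ge r\dim W_k+\kappa r^k .$$
Induction gives $\dim W_n\ge\nu_n$. ∎

**Corollary 8.** *For $d=1$ and every encoding, the uniform closure of $\mathcal F_n$ contains $\mathcal P_{\nu_n}$.*

*Proof.* Apply Lemma 6 to the space in Proposition 7(2), with $x_0$ near $0$. For small $\delta$, the maps $x\mapsto\ell_j(x_0+\delta x)$ send $Q$ into $J$. ∎

*Proof of the upper bound in Theorem 4.* Give $k=\lfloor n/d\rfloor$ gates to each coordinate. By Corollary 8 and Lemma 1, the closure of $\mathcal F_n$ contains all polynomials of degree less than $\nu_k$ in each variable. Jackson's theorem [13] gives $e_n\le C\nu_k^{-s}$, and $\nu_k\ge c\Delta_n^{1/d}$. ∎

### 3.2. The lower bound

The plan is to replace each output function by a Taylor polynomial, with an error independent of the weights and of the observable. The degree will be very large, but only its logarithm enters the final count.

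Call a holomorphic function *$p$-valent*, for $p\ge1$, if it takes almost every complex value at most $p$ times. The next lemma is a version of a classical growth estimate for such functions; see [9, 18].

**Lemma 9.** *Let $\Omega\subset\mathbb C$ be a bounded convex domain, $I\subset\Omega$ a closed segment of positive length, and $X\subset\Omega$ a compact set. Every $p$-valent function $f$ on $\Omega$ satisfies $\|f\|_X\le C^p\|f\|_I$. Here $C$ depends only on the triple $(\Omega,I,X)$ up to similarity.*

**Lemma 10.** *For every admissible encoding there is $\rho\in(0,1]$ such that each $f\in\mathcal F_n$ is holomorphic on the polydisc $\{|z_k|<\rho\}$ and is $p_n$-valent there in each variable separately. One can take $p_n=2^{Cn^2}$ in general, and $p_n=Cn$ if $r=1$.*

*For the arcsine encoding with $d=1$, both $f$ and $f'-f$ are holomorphic and $2n2^n$-valent on $\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$.*

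Both lemmas are proved in the appendix. Applying Lemma 9 in one variable after another bounds $|f|$ by $C^{p_n}\|f\|_Q$ on the closed polydisc of radius $\rho/2$. Let $f_K$ be the Taylor polynomial of $f$ at $0$ of total degree $K$, and let $Q'=\frac\rho4Q$. Cauchy's estimate for $\lambda\mapsto f(\lambda x)$ on $|\lambda|\le2$ gives
$$\|f-f_K\|_{Q'}\le2^{-K}C^{p_n}\|f\|_Q\qquad\text{for all }f\in\mathcal F_n. \tag{4}$$

We now count sign patterns, following Warren's method [21]. We use the fact that $k$ polynomials of degree at most $K$ in $m$ variables, where $k\ge m\ge2$, realize at most $(CKk)^m$ patterns in $\{-,0,+\}^k$ [17]. Applying this to all parameters of the circuit would lose a factor that grows with $n$. We therefore apply it only to the nonlinear parameters.

**Lemma 11.** *There is an absolute constant $C_0$ with the following property. Let $A(y)$ be a real matrix with $N$ rows, whose entries are polynomials of degree at most $K$ in $y\in\mathbb R^m$, where $K,m\ge1$. If*
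$$N\ge C_0\bigl(D+m\log(2KN)\bigr),$$
*then some $\sigma\in\{\pm1\}^N$ has sup-distance greater than $\frac12$ from the column space of every $A(y)$ of rank at most $D$.*

*Proof.* For $\lambda\neq0$ put $G(y,\lambda)=AA^{\mathsf T}(AA^{\mathsf T}+\lambda^2I)^{-1}$. If $\Pi$ is the orthogonal projector onto the column space of $A(y)$, then $0\preceq G\preceq\Pi$, and $G\to\Pi$ as $\lambda\to0$.

The entries of $G$ lie in $[-1,1]$. They are quotients of polynomials of degree at most $2KN$ in $(y,\lambda)$, with a positive denominator. Compare each entry with every multiple of $1/(4N)$ in $[-1,1]$. These comparisons divide the pairs $(y,\lambda)$ with $\operatorname{rank}A(y)\le D$ into at most $(CKN^4)^{m+1}$ classes. Choose a representative of each class. Within a class, the entries of $G$ vary by at most $1/(4N)$, so $\sigma^{\mathsf T}G\sigma$ varies by at most $N/4$.

Suppose that $\sigma$ is within $\frac12$ of one of the column spaces. Then $\sigma^{\mathsf T}\Pi\sigma\ge3N/4$, so $\sigma^{\mathsf T}G\sigma>N/2$ for some $\lambda$. The projector $\Pi'$ of the corresponding representative therefore satisfies $\|\Pi'\sigma\|_2>\sqrt N/2$.

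The unit sphere in the range of $\Pi'$ has a $\frac12$-net with at most $5^D$ points, and some point $v$ of this net has $v\cdot\sigma>\sqrt N/4$. For a fixed $v$ and a uniformly random $\sigma$, Hoeffding's inequality bounds the probability of this event by $e^{-N/32}$. The fraction of such $\sigma$ is thus at most $(CKN^4)^{m+1}5^De^{-N/32}$, which is less than $1$ for large $C_0$. ∎

*Proof of the lower bound in Theorem 4.* Let $L=\lceil C_1\Delta_n^{1/d}\rceil$, where $C_1$ is a large constant that we choose last. Divide $Q'$ into $N=L^d$ congruent cubes, with centres $x_1,\dots,x_N$. Placing a smooth bump in each cube gives, for every $\sigma\in\{\pm1\}^N$, a function $h_\sigma\in\mathcal H^s$ with
$$h_\sigma(x_i)=\gamma\sigma_i,\qquad\gamma=cL^{-s}.$$
It suffices to prove $e_n\ge\gamma/4$. Suppose instead that every $h_\sigma$ is within $\gamma/4$ of some $f^\sigma\in\mathcal F_n$. Then $\|f^\sigma\|_Q\le2$. With $K=\lceil C(p_n+\log L)\rceil$, inequality (4) gives
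$$|f^\sigma_K(x_i)-\gamma\sigma_i|\le\gamma/2\qquad\text{for all }i. \tag{5}$$

*Case $r=1$.* Here $\kappa=1$ and $L\ge C_1n$. Choose signs that alternate along an axis-parallel row of centres. Then (5) forces $L-1\le K\le C(n+\log L)$, which is false for large $C_1$.

*Case $r\ge2$.* There is a finite tuple $\mathbf y(t)$ of real analytic functions on $J^\circ$ whose span contains $V$, and whose derivatives are polynomials in $\mathbf y$. For a Liouvillian encoding, take the real and imaginary parts of all intermediate functions. For the arcsine encoding, take $1$, $t$ and $(1-t^2)^{\pm1/2}$. Consequently, $v_i^{(k)}(b)$ is a polynomial of degree at most $C(k+1)$ in $\mathbf y(b)$.

We may assume that all $b_j\in J^\circ$. Otherwise $\ell_j$ is constant, and changing that constant leaves $W(\ell)$ unchanged.

Form a matrix with one column for each product $\prod_jv_{i_j}\circ\ell_j$. The column lists the values at $x_1,\dots,x_N$ of the Taylor polynomial of degree $K$ of that product. The entries are fixed polynomials of degree at most $C(K+n)$ in
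$$y=\bigl(a_j,\mathbf y(b_j)\bigr)_{j\le n}\in\mathbb R^m,\qquad m\le Cn .$$
Whenever $y$ comes from a circuit, the rank is at most $C\Delta_n$, by Proposition 7(1). By (5), every $\sigma$ is within $\frac12$ of such a column space. Lemma 11 therefore implies
$$L^d\le C\bigl(\Delta_n+n^3+n\log L\bigr).$$
Since $\Delta_n\ge2^n$, this is false for large $C_1$. ∎

### 3.3. Unbounded weights

If the activation function is defined on the whole line, one may wish to allow arbitrarily steep maps $\ell_j$. The lower bound persists in the following situations.

**Proposition 12.** *Let $J=\mathbb R$.*

1. *Theorem 4 holds if $r=1$, and also if $\mathcal E(t)$ is conjugation by $e^{-itH}$.*
2. *Suppose that $r\ge2$ and that the functions in $V$ are bounded and holomorphic in a strip around $\mathbb R$. Then the lower bound of Theorem 4 holds for the circuits in which the moduli of all weights, and $\log\|M\|$, are at most $\Lambda=\exp(r^n/n)$.*

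Part 2 covers $\tanh$, the logistic function, $\arctan$ and GELU.

*Proof.* We use the same $L$, $x_i$ and $h_\sigma$, now with $Q'=Q$.

(1) If $r=1$, the restriction of $f\in\mathcal F_n$ to a line is a rational function of degree at most $Cn$. It cannot follow $L$ alternating signs.

For $e^{-itH}$, the space $V$ is spanned by finitely many functions $\cos\omega t$ and $\sin\omega t$, and $r=\dim V\ge3$. The centres lie in $L^{-1}\mathbb Z^d$. The values of the basis products at the centres are therefore polynomials of degree at most $CnL$ in the $Cn$ sines and cosines of the numbers $\omega a_{jk}/L$ and $\omega b_j$. Lemma 11 applies directly.

(2) In (2), the $g_i$ are holomorphic and of polynomial growth in the strip. Lemma 1 lets us take $\|P_{\mathbf i}\|_Q\le(C\Lambda)^{Cn}e^\Lambda$. On $[-(d+1)\Lambda,(d+1)\Lambda]$, Bernstein's theorem on analytic functions [4] approximates each $g_i$ by a polynomial of degree $K$ within $C\Lambda^Ce^{-cK/\Lambda}$.

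Take $K=\lceil C\Lambda^2(n+\log L)\rceil$. Substituting these fixed polynomials into (2) then changes $f$ by at most $\gamma/4$. The resulting vector of values lies in the span of at most $C\Delta_n$ columns, whose entries are polynomials of degree at most $nK$ in the $(d+1)n$ weights. Lemma 11 gives $L^d\le C(\Delta_n+n\log\Lambda+n\log(nL))$. Since $n\log\Lambda=r^n$, this is again false for large $C_1$. ∎

## 4. Arcsine input encoding

In this section $d=1$, the encoding is the arcsine encoding, and $w(x)=\sqrt{1-x^2}$. We have
$$\nu_n=(n+2)2^{n-1}.$$

**Remark.** This is exactly the generic dimension of $W(\ell)$. The coefficient of $\prod_{j\in S}w\circ\ell_j$ is a polynomial of degree at most $n-|S|$, and $\sum_S(n-|S|+1)=\nu_n$. Proposition 7(2) gives the reverse inequality. This corrects the value $3^n$ stated in the last remark of [8, Section 4]. The lower bounds proved there are unaffected.

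### 4.1. Individual target functions

Let $\deg_\lambda(h,\varepsilon)$ be the least degree of a polynomial $P$ with $\|h-P\|_{[-\lambda,\lambda]}<\varepsilon$.

**Theorem 13.** *Let $h$ be continuous with $\|h\|_Q\le1$. Let $0<\varepsilon\le\frac12$, $0<\lambda<1$ and $n\ge1$.*

1. *If $\deg_1(h,\varepsilon)<\nu_n$, then some circuit of redundancy $n$ approximates $h$ with error less than $\varepsilon$.*
2. *If such a circuit exists and has the observable $M$, then*
$$\deg_\lambda(h,2\varepsilon)\le C_\lambda\Bigl(\min\{\nu_n,\ n+\log^+\|M\|\}+\log\frac1\varepsilon\Bigr).$$

*Proof.* Part 1 is Corollary 8. For part 2, fix a closed ellipse with foci $\pm\lambda$ inside the open unit disc. On it, the output $f$ is bounded by $2C_\lambda^{\nu_n}$, by Lemmas 9 and 10. It is also bounded by $C^n\|M\|$, by Lemma 1. By Bernstein's theorem [4], a function bounded by $B$ on this ellipse is within $C_\lambda Be^{-c_\lambda K}$ of a polynomial of degree $K$ on $[-\lambda,\lambda]$. Choose $K$ so that this error is at most $\varepsilon$. ∎

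The interval has to shrink in part 2, because $w$ itself has redundancy $1$.

**Example.** For $h(x)=|x|$, both degrees are $\Theta(1/\varepsilon)$ [4]. Its redundancy is therefore $\log_2\frac1\varepsilon-\log_2\log\frac1\varepsilon+O(1)$.

For analytic targets, the term $\log(1/\varepsilon)$ makes part 2 uninformative. These are the targets for which [8] proves that exact representation is impossible, while noting that no error bound follows. We settle the case of the exponential function.

**Theorem 14.** *As $n\to\infty$, we have $\inf_{f\in\mathcal F_n}\|f-\exp\|_Q=\exp(-\Theta(n^22^n))$.*

*Proof.* Corollary 8 and the Taylor series give the upper bound $e/\nu_n!$.

For the lower bound, suppose that $\|f-\exp\|_Q\le\varepsilon\le1$. Put $p=2n2^n$ and $g=f'-f$. By Lemmas 9 and 10, $|f-\exp|\le C^p$ on $|z|\le0.9$. The two-constants theorem improves this to $C^p\varepsilon^\alpha$ on $|z|\le\frac34$, with an absolute $\alpha\in(0,1)$. Since $g=(f-\exp)'-(f-\exp)$, Cauchy's estimate gives $|g|\le C^p\varepsilon^\alpha$ on $|z|\le\frac12$.

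The function $g$ is $p$-valent in the upper half-plane. Lemma 9, in the disc $|z-2iy|<2y$, gives
$$\|g\|_{[iy,\,2iy]}\le C^p\|g\|_{[iy/2,\,iy]}\qquad(y>0).$$
Iterate this $O(\log p)$ times, starting at $y=\frac12$. Then apply Lemma 9 once in each disc $|z-2\pi ik|<2$, for $1\le k\le p+1$. We obtain $|g|\le p^{Cp}\varepsilon^\alpha$ on the segment $[0,2\pi i(p+1)]$ and on the discs $|z-2\pi ik|\le1$.

Integrating $(e^{-z}f)'=e^{-z}g$ from $0$ shows that $|f-\exp|\le p^{Cp}\varepsilon^\alpha$ on these discs. If this bound were below a small absolute constant, Rouché's theorem would make $f$ take every value near $1$ in each of the $p+1$ discs. But $f$ is $p$-valent. Hence $\varepsilon\ge p^{-Cp}$. ∎

### 4.2. The norm of the observable

Corollary 8 does not control $\|M\|$, which governs the number of measurements. We now make it quantitative. For a power series $F=\sum F_kx^k$, put $\|F\|_1=\sum|F_k|$. This norm is submultiplicative and dominates $\|F\|_Q$, and $\|w\|_1=2$.

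The following Hermite–Padé type lemma says that one gate halves the degree.

**Lemma 15.** *For each $D\ge1$ there is a linear map $P\mapsto(A,B)$ from $\mathcal P_{2D}$ to $\mathcal P_{D+1}\times\mathcal P_{D+1}$ such that*
$$A+Bw=P+O(x^{2D}),\qquad\|A\|_1+2\|B\|_1\le15^D\|P\|_1 .$$

*Proof.* Put $\tau=x/(1+w)$, so that $x=2\tau/(1+\tau^2)$. Let $R(\tau)$ be the Taylor polynomial of degree less than $2D$ of $(1+\tau^2)^DP(x(\tau))$. On $|\tau|=\frac13$ we have $|x|\le\frac34$, so Cauchy's estimate gives $\|R\|_1\le10^D\|P\|_1$. Moreover, $R(\tau)/(1+\tau^2)^D=P+O(x^{2D})$.

For $k\le2D$, the function $\tau^k/(1+\tau^2)^D$ is a product of $D$ factors from the list
$$\frac1{1+\tau^2}=\frac{1+w}2,\qquad\frac\tau{1+\tau^2}=\frac x2,\qquad\frac{\tau^2}{1+\tau^2}=\frac{1-w}2 .$$
Expand it using $w^2=1-x^2$. The result has the form $A+Bw$, with degrees at most $D$. The quantity $\|A\|_1+2\|B\|_1$ is submultiplicative under this expansion, and it is at most $\frac32$ for each factor. ∎

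**Theorem 16.** *For every $D\ge1$ there are $n=\lceil\log_2D\rceil+10$ weights $a_j\in(0,1]$ with the following property. For every polynomial $P$ of degree at most $D$ with $\|P\|_Q\le1$, there is an observable $M$ with $\|M\|\le C^D$ whose expectation in the product state $\bigotimes_jR_y(\arcsin(a_jx))|0\rangle$ is within $2^{-D}$ of $P$ on $Q$.*

*Consequently, every function $h$ analytic near $Q$ is approximated within $\varepsilon$ with redundancy $\log_2\log(1/\varepsilon)+O_h(1)$ and $\|M\|\le\varepsilon^{-O_h(1)}$, as $\varepsilon\to0$.*

> With suitably scaled inputs, the product-state encoding of Mitarai et al. converges doubly exponentially fast on analytic targets, and polynomially many measurements in $1/\varepsilon$ suffice.

*Proof.* A *scheme of order $L$, with $k$ gates and cost $\beta$,* consists of weights $a_1,\dots,a_k\in(0,1]$ and a linear map $T$ on $\mathcal P_L$ such that, for every $P$:

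* $TP=P+O(x^L)$ and $\|TP\|_1\le3\cdot15^L\|P\|_1$;
* $TP$ is a combination of products with one factor from $\{1,\ a_jx,\ w(a_jx)\}$ for each $j$, and the moduli of the coefficients sum to at most $e^\beta\|P\|_1$.

These products are expectations of Pauli strings, so the coefficient sum bounds $\|M\|$.

*Rescaling.* For $0<\lambda\le1$ and $\deg A\le D'<L$, put $(T_\lambda A)(x)=\bigl(T[A(\cdot/\lambda)]\bigr)(\lambda x)$. This function uses the weights $\lambda a_j$, and has coefficient sum at most $e^\beta\lambda^{-D'}\|A\|_1$. Since $T$ changes only the terms of degree at least $L$,
$$\|T_\lambda A-A\|_1\le3\cdot15^L\lambda^{L-D'}\|A\|_1. \tag{6}$$

*Adding a gate.* Suppose that $D'=\lceil L'/2\rceil<L$. We construct a scheme of order $L'$ with $k+1$ gates. Choose $\lambda$ with $\lambda^{L-D'}=15^{-2L}/6$. For $P\in\mathcal P_{L'}$, take $(A,B)$ from Lemma 15, applied with $D'$, and set
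$$SP=T_\lambda A+w\,T_\lambda B .$$
This uses one new gate, of weight $1$. By (6), $\|SP-(A+Bw)\|_1\le\frac12\|P\|_1$.

Let $\pi$ denote truncation to $\mathcal P_{L'}$. Then $\pi S$ is within $\frac12$ of the identity, so its inverse exists and has norm at most $2$. The map $T'=S(\pi S)^{-1}$ satisfies $T'P=P+O(x^{L'})$, and its norm is at most $2\cdot15^{D'}+1\le3\cdot15^{L'}$. Its coefficient sums are at most $2\cdot15^{D'}\lambda^{-D'}e^\beta\|P\|_1$. Thus $T'$ is a scheme, and the cost has increased by at most
$$C\,L^2/(L-D'). \tag{7}$$

*Choosing the orders.* Put
$$L_0=2D,\qquad L_{j+1}=\lceil L_j/2\rceil+\lceil3^{-j}L_0\rceil,\qquad m=\lceil\log_2L_0\rceil .$$
The numbers $2^j(L_j-3)$ increase by at most $2(2/3)^jL_0$ at step $j$. Hence $L_j\le7\cdot2^{-j}L_0+3$. In particular, $L_m\le10$, and $L_j\le13\cdot2^{-j}L_0$ for $j\le m$.

Nine gates of weight $1$ and the identity map form a scheme of order $L_m$ and cost $0$. Add $m$ gates, passing from order $L_{j+1}$ to order $L_j$ each time. This gives a scheme of order $2D$ with $m+9=n$ gates. By (7), its cost is at most
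$$C\sum_{j<m}\frac{L_{j+1}^2}{3^{-j}L_0}\le CL_0\sum_{j\ge0}(3/4)^j\le CD .$$

*Conclusion.* Bernstein's growth inequality [4] gives $|P|\le(1+\sqrt2)^D$ on the unit circle. By Parseval's identity, $\|P\|_1\le\sqrt{D+1}\,(1+\sqrt2)^D\le4^D$. Apply (6) with $L=2D$, $D'=D$ and $\lambda=1/5400$. The error is at most $3\cdot6^{-D}\le2^{-D}$, and the coefficient sum is at most $C^D$.

For an analytic $h$, apply this to a normalized approximating polynomial, with $D=\Theta_h(\log(1/\varepsilon))$. ∎

**Remark.** The bound $C^D$ is optimal up to the value of $C$. The Chebyshev polynomial of degree $D$ alternates between $\pm1$ about $D/3$ times on $[-\frac12,\frac12]$. By Theorem 13(2), approximating it within $\frac14$ requires $n+\log^+\|M\|\ge cD$.

## 5. Conclusions and outlook

Input redundancy remains necessary when approximation is allowed, and its amount is decided by an algebraic property of the encoding. Rational encodings need polynomially many gates, however the weights are trained. Every other analytic encoding needs only logarithmically many. This gives a quantitative reason for the variable weights proposed in [8]: $n$ identical arcsine gates span $2n+1$ dimensions, whereas $n$ gates with suitable weights approximate every polynomial of degree below $(n+2)2^{n-1}$.

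Like [8], Theorem 4 puts no bound on the observable, and on a compact interval $J$ large observables are unavoidable. Indeed, Lemma 1 lets us replace $C^{p_n}\|f\|_Q$ in (4) by $C^n\|M\|$. The argument with alternating signs then gives $n+\log^+\|M\|\ge c\varepsilon^{-1/s}$ for the Hölder ball. For analytic targets, Theorem 16 shows that the norm can be kept polynomial.

Three questions remain open.

* Proposition 12(2) imposes a very large, but finite, bound on the weights and the observable. We have not removed it.
* We do not know whether Theorem 13 extends, with base $r$, to all admissible encodings.
* We do not know which other encodings satisfy an analogue of Lemma 15, and hence allow polynomially bounded observables for analytic targets.

## Appendix A. Proof of Lemma 9

We use the length–area method. Enlarge $X$ to the closure of a convex domain $\Omega'\Subset\Omega$ that contains $I$, and fix a closed disc $B\subset\Omega'\setminus I$. Assume that $f$ is not constant, and normalize it by $\|f\|_B=1$. Write $\|f\|_X=|f(z_0)|=e^T$ with $z_0\in X$ and $T>0$.

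Fix $\delta>0$ smaller than both $\operatorname{dist}(X,\partial\Omega)$ and half the radius of $B$. By the maximum principle, the disc $|z-z_0|<\delta$ contains a path $\Gamma$ on which $|f|>e^{T/2}$, leading from $z_0$ to a point $z_1$ at distance $\delta/2$.

Let $\zeta$ range over the disc concentric with $B$ of half its radius. Translation by $\zeta-z_0$ moves $\Gamma$ into $B$. The directions of these translations fill an angle bounded below, so one of them makes an angle of at least $c$ with the line through $z_0$ and $z_1$. The lines in that direction that meet $\Gamma$ fill a strip of width at least $c$, and each of them meets $B$.

By convexity, the function $u=\min\{T,\log^+|f|\}$ varies by at least $T/2$ along each such line within $\Omega$. Hence $\int_\Omega|\nabla u|\ge cT$. On the other hand, the area formula gives
$$\int_\Omega|\nabla u|^2=\int_{1<|f|<e^T}\frac{|f'|^2}{|f|^2}\le p\int_{1<|\zeta|<e^T}\frac{dA(\zeta)}{|\zeta|^2}=2\pi pT .$$
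The Cauchy–Schwarz inequality yields $T\le Cp$, that is, $\|f\|_X\le e^{Cp}\|f\|_B$.

Finally, the two-constants theorem [7, 16] in $\Omega'\setminus I$ gives $\|f\|_B\le\|f\|_I^\alpha\|f\|_X^{1-\alpha}$, where $\alpha>0$ is the minimum on $B$ of the harmonic measure of $I$. Therefore $\|f\|_X\le e^{Cp/\alpha}\|f\|_I$. Invariance under similarities follows by a change of variable. ∎

## Appendix B. Proof of Lemma 10

**Liouvillian encodings.** A *Pfaffian chain* of length $k$ and degree $\alpha$ is a sequence of real analytic functions $\psi_1,\dots,\psi_k$ in which each partial derivative of $\psi_i$ is a polynomial of degree at most $\alpha$ in the coordinates and $\psi_1,\dots,\psi_i$. Consider two equations on $\mathbb R^2$ that are polynomials of degree at most $\beta$ in the coordinates and such a chain. By Khovanskii's theorem [6, 10], they have at most
$$2^{k(k-1)/2}\beta^2(2\alpha+2\beta)^k \tag{8}$$
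nondegenerate solutions, whatever their coefficients.

In a complex neighbourhood of each $t_0\in J$, the real and imaginary parts of a Liouvillian function are polynomials in $\operatorname{Re}t$, $\operatorname{Im}t$ and a Pfaffian chain. This follows by induction on the formula. Sums and products need nothing new. If $g=g_1+ig_2$ has been treated, then:

* for $1/g$, adjoin $1/(g_1^2+g_2^2)$;
* for an antiderivative of $g$, adjoin its real and imaginary parts;
* for $e^g$, shrink the neighbourhood and adjoin $e^{g_1}$, $\theta=\tan\frac12(g_2-g_2(t_0))$ and $1/(1+\theta^2)$.

We may assume that the basis functions of $V$ are bounded on each of these neighbourhoods. Finitely many of the neighbourhoods cover $J$. Since $\sum_k|a_{jk}|\le|J|/2$, there is a $\rho>0$, independent of the circuit, such that each $\ell_j$ maps the polydisc of radius $\rho$ into one of them. Thus $f$ is holomorphic on that polydisc.

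Fix all variables but one. Parametrize the remaining disc by $\xi\mapsto\rho\,\xi\,(1+|\xi|^2)^{-1/2}$ with $\xi\in\mathbb R^2$; the last factor is itself Pfaffian. Concatenate the chains of the $n$ gates. The equation $f=\zeta$ becomes two real equations with $k\le Cn$, $\alpha\le C$ and $\beta\le Cn$. For all but countably many $\zeta$, every solution is nondegenerate. So (8) gives $p_n\le2^{Cn^2}$.

If $r=1$, then $V\subset\mathbb R(t)$, because $1\in V$. In each variable, $f$ is then a rational function of degree at most $Cn$, and hence $Cn$-valent.

**The arcsine encoding.** Gates with a constant $\ell_j$ contribute constants and can be dropped. For the others, $\sum_k|a_{jk}|+|b_j|\le1$ gives $|\ell_j|<1$ on the open unit polydisc, so $w_j=w\circ\ell_j$ is holomorphic there. If $d=1$, the branch points of $w_j$ are real and of modulus at least $1$, so $w_j$ extends to the slit plane.

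Fix all variables but one, and call it $z$. The graph of $z\mapsto(w_1,\dots,w_n)$ lies in one irreducible component of the algebraic curve
$$w_j^2+\ell_j(z)^2=1,\qquad j=1,\dots,n .$$
By Bézout's inequality [3], this component has degree at most $2^n$. Consider a quotient of two polynomials of degree at most $k$ in $(z,w_1,\dots,w_n)$, whose denominator does not vanish on the graph. By the same inequality, it is either constant on the graph or takes each value at most $k2^n$ times there.

The function $f$ is a polynomial of degree at most $n$ in these variables. For $d=1$ we have $w_j'=-a_j\ell_j/w_j$, so $f'-f$ is a polynomial of degree at most $2n$ divided by $\prod_jw_j$. Both functions are therefore $2n2^n$-valent. ∎
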